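\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rew}{\mathrm{Rew}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\MM}{\mathfrak{R}}
\DeclareMathOperator{\polylog}{polylog}

\title{Horizon-Free and Minimax Regret in Assistance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online assistance game, a human who sees a latent state and an assistant who does not see it collect a common reward for $T$ rounds, using $M_H$ and $M_A$ actions respectively. Ananthakrishnan, Bedaywi, Jordan, Russell and Haghtalab gave efficient decentralized algorithms with $(1-1/e)$-approximate regret $\tilde O(T^{3/4})$, and $\tilde O(\sqrt T)$ given a shared code and shared randomness. We remove the dependence on $T$ from both bounds, in polynomial time and with private randomness only. With a fixed code, the regret is $O(\min\{M_H,M_A\}\Lambda)$, where $\Lambda=M_H\log M_A\,(1+\log M_A/\log M_H)$. This is optimal whenever either action set has bounded size. For each fixed ratio $\alpha<1-1/e$ and all $M_A>1/\alpha$, the same algorithms attain the minimax regret, which is $\Theta(\min\{T,\Lambda\})$. Finally, without computational limits, the minimax \emph{exact} regret for $M_A\ge M_H^2$ is $\tilde\Theta(\min\{T,\sqrt{M_HT}+M_H^2\})$. A centralized learner does not pay the term $M_H^2$, so decentralization has a polynomial cost.
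\end{abstract}

\section{Introduction}

Suppose that two agents share a goal, and that only one of them can see what the goal currently requires. The informed agent can work out how the pair ought to behave. To pass this on, however, it must spend actions that could have earned reward. We ask how much the pair must lose in this way.

Assistance games \cite{cirl} model this situation, with a human as the informed agent and an assistant as the uninformed one. Ananthakrishnan et al.\ \cite{source} introduced an online version. In each round the human sees a preference and takes one of $M_H$ actions. The assistant sees that action and replies with one of $M_A$ actions. The \emph{$\alpha$-assistance regret} compares their total reward with $\alpha$ times that of the best fixed pair of policies.

For $\alpha=1-1/e$, they gave efficient algorithms with regret $\tilde O(T^{3/4})$ without synchronization and $\tilde O(\sqrt T)$ with it. They showed that no larger constant $\alpha$ is tractable unless $\mathsf{RP}=\mathsf{NP}$. They left open the optimal dependence on $M_H$ and $M_A$, and whether synchronization is needed for the faster rate.

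We show that \textbf{$(1-1/e)$-assistance regret need not grow with $T$, and we determine the minimax regret both for ratios below $1-1/e$ and for ratio $1$}. The bounds free of $T$ hold without any synchronization (Theorem~\ref{thm:plain}). They become polylogarithmic in $M_A$ when the agents use a fixed code (Theorem~\ref{thm:code}). Theorem~\ref{thm:lower} gives a matching lower bound for each fixed $\alpha<1-1/e$. Theorem~\ref{thm:exact} settles exact regret up to logarithmic factors when $M_A\ge M_H^2$.

The efficient algorithms rest on making every recurring cost a small fraction of the reward collected. Such costs are absorbed by a rounding scheme whose ratio is slightly above $1-1/e$. The lower bounds rest on preference sequences in which each short piece of news for the human forces a long message to the assistant.

\section{Related Work}

The closest work is \cite{source}, and we know of no published improvement of it. Its Theorems 4.1 and 4.2 bound the $(1-1/e)$-regret by
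\[
\tilde O\big(M_H^{5/4}M_A^{3/4}T^{3/4}+M_HM_A\sqrt T\big)
\quad\text{and}\quad
\tilde O\big((M_HM_A+M_H^{3/2}M_A^{1/2})\sqrt T\big).
\]
We keep its architecture, in which the human runs a stable centralized learner and the assistant follows. We also use its concave relaxation and its idea of announcing a message by a random string. The $\Omega(\sqrt T)$ bound in its Appendix E.4 is proved for exact regret, so it does not conflict with our results for $\alpha=1-1/e$.

The rounding ratio $1-(1-1/k)^k$ for coverage problems is classical \cite{gw,as}, as is combining such rounding with a uniformly random solution \cite{gw}. Si Salem et al.\ \cite{salem} use the relaxation online, and note that bounded degree improves the ratio. Harvey, Liaw and Soma \cite{hls} apply first-order regret bounds to online submodular maximization. Both obtain regret of order $\sqrt T$. Our update is of the Prod type \cite{prod}. Lazy resampling, and the charging of movement to the learner's own payoff, go back to \cite{bb,kv,gvw}. Our bandit assistant is Exp3.S \cite{exp3} with its sharing step scaled by the observed reward.

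For exact regret we use a potential involving a running maximum, in the spirit of pathwise proofs of Doob's inequalities \cite{doob}, and we sample by exponential clocks \cite{clocks}. The lower bound uses assignment testers \cite{dinur} and lossless expanders \cite{guv}. Using proofs of proximity to check one symbol of an encoded message comes from relaxed locally decodable codes \cite{bghsv}. Nesting codes over smaller and smaller blocks follows Kumar and Mon \cite{km}. Communication costs in prediction with experts have been studied in other models, where the data are spread over several sites \cite{klr,wz}.

\section{Model and Preliminaries}

Write $k=M_H\ge2$ and $m=M_A\ge2$, and identify the action sets with $[k]$ and $[m]$. A game has a finite preference space $\Theta$ and a reward function $r:[k]\times[m]\times\Theta\to[0,1]$. As in \cite{source}, nature is oblivious: it fixes $\theta^{(1)},\dots,\theta^{(T)}$ in advance. Put $r_t(h,a)=r(h,a;\theta^{(t)})$. Round $t$ runs as follows.
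\begin{enumerate}
\item The human sees $\theta^{(t)}$, and hence the table $r_t$, and plays $h_t\in[k]$.
\item The assistant sees $h_t$ and plays $a_t\in[m]$.
\item Both receive and observe $r_t(h_t,a_t)$.
\end{enumerate}
An assistant policy is a map $\pi:[k]\to[m]$. When the human best responds to it, the reward is $V_t(\pi)=\max_h r_t(h,\pi(h))$. The best fixed pair of policies therefore earns $\OPT=\max_\pi\sum_tV_t(\pi)$.

\begin{definition}[Assistance regret]
Let $\Rew=\E\sum_t r_t(h_t,a_t)$. The $\alpha$-assistance regret is $R_T^\alpha=\alpha\,\OPT-\Rew$. The minimax regret is
\[
\MM^\alpha(k,m,T)=\sup_{\text{games}}\ \inf_{\text{algorithms}}\ \sup_{\theta^{(1)},\dots,\theta^{(T)}}R_T^\alpha .
\]
\end{definition}

The infimum allows both agents to know the game, share randomness and compute without limit. Our lower bounds hold in this generality. In our algorithms all randomness is private, and the assistant knows neither $r$ nor $\Theta$.

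Logarithms are natural unless marked, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(kmT)$. Running time counts operations on real numbers. Throughout,
\[
d=\min\{k,m\},\qquad L=k\log m,\qquad \Lambda=L\Big(1+\frac{\log m}{\log k}\Big).
\]

A \emph{centralized algorithm} chooses a policy $\pi_t$ from $\theta^{(1)},\dots,\theta^{(t-1)}$ and its own coins. The human can run one privately. We write $\hat h_t$ for the smallest maximizer of $r_t(h,\pi_t(h))$. The \emph{movement} of the algorithm is $S=\sum_{t<T}|\{h:\pi_{t+1}(h)\ne\pi_t(h)\}|$.

\section{Main Results and Techniques}

Our first theorem uses no synchronization. The human sends no messages, and the assistant runs one bandit algorithm for each human action.

\begin{theorem}\label{thm:plain}
There are decentralized algorithms with no shared code and no shared randomness, taking $\mathrm{poly}(k,m)$ time per round and not knowing $T$, such that
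\[
R_T^{1-1/e}=O(d^2km\log^2m)\qquad\text{for every }T.
\]
\end{theorem}

Our second theorem lets the agents agree on a deterministic code.

\begin{theorem}\label{thm:code}
For each $\alpha\in(0,1-1/e]$ there are decentralized algorithms with no shared randomness, taking $\mathrm{poly}(k,m)$ time per round and not knowing $T$, such that
\[
R_T^\alpha=O\Big(\frac{\Lambda}{(1-1/e-\alpha)+1/d}\Big)\qquad\text{for every }T.
\]
In particular $R_T^{1-1/e}=O(d\Lambda)$. If $T$ is known, $R_T^{1-1/e}=O(\min\{d\Lambda,\sqrt{\Lambda T}\})$ is achievable.
\end{theorem}

The last bound is $\tilde O(\min\{k^2,km,\sqrt{kT}\})$. The quantity $\Lambda$ cannot be avoided, including its squared logarithm.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1]$. For all $k,T$ and all $m>1/\alpha$, we have $\MM^\alpha(k,m,T)=\Omega_\alpha(\min\{T,\Lambda\})$.
\end{theorem}

The condition on $m$ is necessary, since an assistant who plays uniformly at random already gives ratio $1/m$. Under this condition, Theorems~\ref{thm:code} and~\ref{thm:lower} give
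\[
\MM^\alpha(k,m,T)=\Theta_\alpha(\min\{T,\Lambda\})\qquad\text{for each fixed }\alpha<1-1/e .
\]
The same rate holds at $\alpha=1-1/e$ if either $k$ or $m$ is bounded. Our last theorem concerns exact regret, with no limit on computation.

\begin{theorem}\label{thm:exact}
Let $T\ge2$.
\begin{enumerate}
\item[(a)] There are decentralized algorithms with no shared randomness and $R_T^1=O(\sqrt{LT\log T}+L^2\log T)$.
\item[(b)] $\MM^1(k,m,T)=\Omega(\min\{T,\sqrt{kT}\})$.
\item[(c)] If $m\ge k^2$, then $\MM^1(k,m,T)=\Omega(\min\{T,k^2\}/\polylog k)$.
\end{enumerate}
Hence $\MM^1(k,m,T)=\tilde\Theta\big(\min\{T,\sqrt{kT}+k^2\}\big)$ whenever $m\ge k^2$ or $T\ge k^3$.
\end{theorem}

A centralized learner has exact regret $O(\sqrt{LT})$, by exponential weights over the $m^k$ policies. At $T=m=k^2$ this is $\tilde O(k^{3/2})$, whereas every decentralized pair has regret $\tilde\Omega(k^2)$.

\subsection{Central Challenges and Techniques}

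\paragraph{Challenge 1: Learning in a way that is cheap to follow (Section~\ref{sec:central}).}
Counting switches treats all changes of policy as equally costly. For approximate regret we count changed entries, and keep their number below a small multiple of the reward. For exact regret we distinguish a new policy, which must be described, from a previously used one, which only needs to be named.

\paragraph{Challenge 2: Coordinating at no fixed cost per round (Section~\ref{sec:decentral}).}
The slack in the rounding ratio is proportional to $\OPT$, which may be far smaller than $T$. So exploration and false alarms must also cost only a fraction of the reward. We give two assistants with this property.

\paragraph{Challenge 3: Forcing communication (Appendix~\ref{app:lower}).}
With binary rewards, the assistant learns at most $\log_2(2k)$ bits per round. For Theorem~\ref{thm:exact}(c), nature reveals a string of nearly $k$ symbols, one symbol per stage. To do well in a stage, a policy must nearly encode a string containing the new symbol. Encodings of different strings expose mostly different entries of a random table. Each stage therefore forces nearly $k$ new bits through the channel.

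\section{Algorithms for Centralized Learning}\label{sec:central}

The proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{An Efficient Algorithm with Little Movement}

Let $y=(y(h,a))$ be a matrix whose $k$ rows are distributions on $[m]$. For $C\subseteq[k]\times[m]$, let $y(C)$ be the sum of its entries in $C$. Define
\[
C_{t,z}=\{(h,a):r_t(h,a)>z\},\qquad \tilde V_t(y)=\int_0^1\min\{1,y(C_{t,z})\}\,dz .
\]
This is the relaxation used in \cite{source}. It is concave, and it equals $V_t(\pi)$ at the indicator matrix $\one_\pi$. Put $\rho=1-e^{-1-1/(4d)}$. Since $1-e^{-x}\ge x/(1+x)$ and $d\ge2$,
\begin{equation}\label{eq:slack}
\rho\ \ge\ 1-\frac1e+\frac1{e(4d+1)}\ \ge\ 1-\frac1e+\frac1{13d}.
\end{equation}
Let $\delta=0$ if $k\le m$, and $\delta=1/(2m)$ otherwise. The \emph{smoothing} of a distribution $\nu$ on $[m]$ is the distribution $a\mapsto(1-\delta)\nu(a)+\delta/m$.

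\begin{lemma}\label{lem:round}
If the entries $\pi(h)$ are drawn independently from the smoothings of the rows of $y$, then $\E V_t(\pi)\ge\rho\,\tilde V_t(y)$.
\end{lemma}

\paragraph{The algorithm.} Fix $\eta\in(0,1]$. Start with uniform rows $y_1$ and a uniformly random policy $\pi_1$. After round $t$, compute
\[
g_t(h,a)=\int_0^1\one\{(h,a)\in C_{t,z},\ y_t(C_{t,z})<1\}\,dz,\qquad b_{t,h}=\sum_a y_t(h,a)g_t(h,a),
\]
and set
\[
y_{t+1}(h,a)=y_t(h,a)\,\frac{1+\eta g_t(h,a)}{1+\eta b_{t,h}} .
\]
Independently for each $h$, keep $\pi_{t+1}(h)=\pi_t(h)$ with probability $1/(1+\eta b_{t,h})$. Otherwise draw $\pi_{t+1}(h)$ from the smoothing of $a\mapsto y_t(h,a)g_t(h,a)/b_{t,h}$.

We have $g_t(h,a)=\max\{r_t(h,a)-z_t,0\}$, where $z_t$ is the least $z\ge0$ with $y_t(C_{t,z})<1$. So a round takes $O(km\log(km))$ time by sorting.

\begin{proposition}\label{prop:central}
The deterministic quantity $W=\sum_t\tilde V_t(y_t)$ satisfies
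\[
W\ge(1-\eta)\OPT-L/\eta,\qquad \E\sum_tV_t(\pi_t)\ge\rho W,\qquad \E S\le\eta W .
\]
\end{proposition}

\subsection{An Exact Algorithm that Reuses Policies}

For exact regret we use a different learner, which takes exponential time. It may use many policies, but only when its regret is lower by enough to pay for describing them.

\begin{proposition}\label{prop:exact}
Let $\eta\in(0,1/2]$, $T\ge2$ and $\ell=\lceil\log_2T\rceil$. There is a centralized algorithm with the following property. For each preference sequence there is an integer $Z\ge0$ such that:
\begin{enumerate}
\item[(i)] $\OPT-\E\sum_tV_t(\pi_t)\le L/\eta+2\eta T-Z/(5\eta)$;
\item[(ii)] the expected number of $t<T$ with $\pi_{t+1}\ne\pi_t$ is at most $4\eta T+Z$;
\item[(iii)] the expected number of distinct policies among $\pi_1,\dots,\pi_T$ is at most $15\ell(1+Z+\eta^2T)$.
\end{enumerate}
\end{proposition}

\section{Decentralized Learning}\label{sec:decentral}

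We give two ways for the assistant to follow an arbitrary centralized algorithm run by the human. Both propositions are proved in Appendix~\ref{app:proofs}.

\subsection{The Bandit Assistant}

Fix $\gamma\in(0,1/2]$ and put $\beta=\gamma/m$. For each $h$ the assistant keeps a distribution $w_h$ on $[m]$, initially uniform. On seeing $h_t=h$, it draws $a_t$ from $p(a)=(1-\gamma)w_h(a)+\beta$ and observes the reward $x_t$. It then updates only $w_h$, by
\[
w_h(a)\ \leftarrow\ \frac{w_h(a)e^{\beta\hat x(a)}+\beta^2x_t}{N_t},\qquad \hat x(a)=\frac{x_t\one\{a=a_t\}}{p(a)},
\]
where $N_t$ is the normalizing constant.

\begin{proposition}\label{prop:bandit}
If the human always plays $\hat h_t$, then
\[
\Rew\ \ge\ (1-3\gamma)\,\E\sum_tV_t(\pi_t)-\frac m\gamma\log\Big(\frac{5m}\gamma\Big)(k+\E S).
\]
\end{proposition}

\subsection{The Decoding Assistant}

Suppose that at the start of each round the centralized algorithm also outputs finitely many \emph{messages}, which are nonempty words over $[k]$. We require that $\pi_t$ be determined by the messages output so far. We also require that a reader who knows the earlier messages can tell where the current one ends.

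\begin{proposition}\label{prop:code}
For every integer $\ell\ge1$ there is a decentralized protocol, with no shared randomness, such that
\[
\Rew\ \ge\ (1-k^{-\ell})\,\E\sum_tV_t(\pi_t)-\ell-\E\sum_{\text{messages }\mu}(\ell+1+|\mu|).
\]
\end{proposition}

\subsection{Putting It All Together}

Let $0<\varepsilon\le\rho$, and suppose that a protocol guarantees, for some $c\ge1$,
\begin{equation}\label{eq:follow}
\Rew\ge(1-\varepsilon/3)\,\E\sum_tV_t(\pi_t)-c\,(k+1+\E S).
\end{equation}
Run the algorithm of Proposition~\ref{prop:central} with $\eta=\varepsilon/(3c)$. Then
\[
\Rew\ \ge\ (\rho-2\varepsilon/3)W-c(k+1)\ \ge\ (\rho-\varepsilon)\OPT-3cL/\varepsilon-c(k+1).
\]
Therefore
\begin{equation}\label{eq:master}
R_T^{\rho-\varepsilon}=O(cL/\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Take $\varepsilon=1/(13d)$ and $\gamma=\varepsilon/9$. Proposition~\ref{prop:bandit} gives \eqref{eq:follow} with $c=(m/\gamma)\log(5m/\gamma)=O(dm\log m)$. By \eqref{eq:slack}, $\rho-\varepsilon\ge1-1/e$. Now apply \eqref{eq:master}.
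\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Take $\varepsilon=\rho-\alpha\ge(1-1/e-\alpha)+1/(13d)$. Take $\ell=7$, so that $k^{-\ell}\le1/(64k)\le\varepsilon/3$. Output one message $(h,a)$, of length $1+\lceil\log_km\rceil$, for each entry of $\pi_1$ and for each later change of an entry. There are $k+S$ messages. Proposition~\ref{prop:code} gives \eqref{eq:follow} with $c=9+\lceil\log_km\rceil$. Since $cL=O(\Lambda)$, the first claim follows from \eqref{eq:master}.

Now let $T$ be known, and put $\zeta=\sqrt{\Lambda/T}$. If $\zeta\ge1/2$, the regret is at most $T\le2\sqrt{\Lambda T}$. Otherwise use $\alpha=1-1/e-\zeta$, which gives $R_T^{1-1/e}\le R_T^\alpha+\zeta T=O(\sqrt{\Lambda T})$. Choose whichever of the two tunings has the smaller bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
Use Propositions~\ref{prop:exact} and~\ref{prop:code} with $\ell=\lceil\log_2T\rceil$ and
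\[
\eta=\min\Big\{\frac1{240L\ell},\ \sqrt{\frac{L}{\ell T}}\Big\}.
\]
Output a message in round $1$ and whenever the policy changes. Its first $\ell$ letters name the policy by the first round in which it was selected. If this name is new, a description of the policy follows, using $\lceil L/\log2\rceil\le3L$ letters. Since $k^{-\ell}T\le1$,
\[
R_T^1\le\frac L\eta+2\eta T-\frac Z{5\eta}+1+\ell+3\ell(1+4\eta T+Z)+45L\ell(1+Z+\eta^2T).
\]
The coefficient of $Z$ is at most $48L\ell-1/(5\eta)\le0$, and $45L\ell\eta^2T\le\eta T$. Hence
\[
R_T^1\le L/\eta+O(\ell\eta T+L\ell)=O(\sqrt{LT\ell}+L^2\ell).\qedhere
\]
\end{proof}

\section{Discussion}

Up to ratio $1-1/e$, the cost of learning to cooperate is bounded over all time. For exact regret and $m\ge k^2$, decentralization adds a term $\tilde\Theta(k^2)$, which dominates the statistical cost until $T$ is about $k^3$.

\paragraph{Limitations and Extensions.}
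At exactly $\alpha=1-1/e$, our bounds differ by a factor of up to $\min\{k,m\}$, and we have not closed this gap. Theorem~\ref{thm:plain} uses a particular bandit algorithm, whereas the $T^{3/4}$ bound of \cite{source} allows any assistant with optimal tracking regret. Our upper bounds do not depend on $|\Theta|$, but our lower bounds use a large preference space, and better rates may be possible for small ones. The minimax rates for $1-1/e<\alpha<1$ remain open, as does exact regret when both $m<k^2$ and $T<k^3$.

\appendix

\section{Lower Bounds on Assistance Regret}\label{app:lower}

All the lower bounds use one game. Its preferences are the sets $C\subseteq[k]\times[m]$, and $r(h,a;C)=\one\{(h,a)\in C\}$. A policy \emph{hits} $C$ if $(h,\pi(h))\in C$ for some $h$, and \emph{misses} it otherwise.

We draw the preference sequence at random before play, and pad it to length $T$ with empty sets. It suffices to bound the expected regret for each fixed value of the agents' coins, so we assume that both agents are deterministic. The assistant's \emph{view} is the sequence of pairs (human action, reward), with at most $2k$ possibilities per round. In this appendix, $\pi_t$ denotes the assistant's response map in round $t$. It is a function of the view before that round. The reward is zero if $\pi_t$ misses the current set.

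\subsection{Proof of Theorem~\ref{thm:lower}}

There is one epoch for each $h\in[k]$. In it, nature draws a fresh chain of nonempty sets $[m]\supseteq A_0\supseteq A_1\supseteq\dots\supseteq A_J$. The epoch has $J$ stages, and the preference throughout stage $j$ is $\{h\}\times A_j$. We stop after $T$ rounds if the epochs have not finished. A single policy hits all these preferences. Let
\[
B=\Big\lfloor\frac{\alpha\log m}{12\log(4k)}\Big\rfloor .
\]

\paragraph{Case $B=0$.} Here $\Lambda=O_\alpha(L)$. Put $q=\lfloor1/\alpha\rfloor+1\le m$ and $J=\lfloor\log_qm\rfloor\ge1$. Let $A_0=[q^J]$, and let $A_j$ be a uniform subset of $A_{j-1}$ of size $q^{J-j}$. Each stage lasts one round. The action $\pi_t(h)$ is determined before $A_j$ is revealed, so it lies in $A_j$ with probability at most $1/q<\alpha$. The expected regret is at least $(\alpha-1/q)\min\{T,kJ\}=\Omega_\alpha(\min\{T,\Lambda\})$.

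\paragraph{Case $B\ge1$.} Put $J=\lfloor\frac12\log_2m\rfloor$. Let $A_0$ be a uniform subset of $[m]$ of size $2^J\le\sqrt m$, and let $A_j$ be a uniform half of $A_{j-1}$. Each stage lasts $B$ rounds.

Condition on the earlier epochs, and consider a possibly truncated epoch of $n\ge1$ rounds. Let $F$ be the number of distinct elements of $A_0$ that the assistant plays in it. There are at most $(2k)^n$ views of the epoch. Each determines at most $n$ actions, which have at most $2^n$ subsets. A fixed set of $i$ actions lies inside $A_0$ with probability at most $m^{-i/2}$. Hence $\Pr[F\ge i]\le(4k)^nm^{-i/2}$, and
\[
\E F\le\int_0^\infty\min\{1,(4k)^nm^{-x/2}\}\,dx=\frac{2(n\log(4k)+1)}{\log m}\le\frac{3n\log(4k)}{\log m}.
\]
Suppose that an element of $A_0$ is first played in stage $j$. This event is determined by $A_0,\dots,A_j$. Given these sets, the element lies in $A_{j+i}$ with probability at most $2^{-i}$. It therefore earns at most $2B$ in expectation during the epoch. The expected reward of the epoch is thus at most $2B\,\E F\le\alpha n/2$.

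The expected regret is at least $\frac\alpha2\min\{T,kJB\}$. Since $m\ge k$ in this case, $kJB=\Omega_\alpha(k\log^2m/\log k)=\Omega_\alpha(\Lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(b)}

Let $k'=\min\{k,T\}$ and $n=\lfloor T/k'\rfloor$. For each $h\le k'$, use $n$ rounds with preference $\{(h,b_t)\}$, where the $b_t$ are independent and uniform in $\{1,2\}$. The agents earn at most $1/2$ per round in expectation. The policy that plays the majority value for each $h$ earns $k'(n/2+\Omega(\sqrt n))$ in expectation. The expected regret is $\Omega(k'\sqrt n)=\Omega(\min\{T,\sqrt{kT}\})$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(c)}

By part (b), we may assume that $k$ exceeds a large constant. Let $n=2^s$ be large; it is chosen below. Let $q$ be the power of two in $[100ns,200ns)$. The published results that we use are stated in Appendix~\ref{app:previous}.

\paragraph{Step 1: An expanding map.}

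\begin{lemma}\label{lem:expand}
There are an integer $D$ with $100ns\le D\le n\polylog n$, an alphabet $\Sigma$ whose size is a power of two with $2|\Sigma|\le D^2$, and a map $G:\F_q^n\to\Sigma^D$ with Boolean circuits of size $n\polylog n$, such that
\[
\big|\{(i,G_i(x)):i\in[D],\ x\in X\}\big|\ge0.98\,D|X|\qquad\text{whenever }|X|\le n .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the map of Theorem~\ref{thm:guv} with parameters $(q,n,2,s)$. It expands sets of size at most $n$ by a factor of at least $0.99q$. Its outputs have $n'=s\log_2q$ bits.

Let $b$ be the power of two in $[100n's,200n's)$. Put $q'=b^2$ and $s'=\lceil s/\log_2b\rceil\le s$, so that $n\le b^{s'}\le nb$. Let $\Gamma'$ be the map with parameters $(q',n',b,s')$. It expands sets of size at most $n$ by a factor of at least $q'-n'bs\ge0.99q'$.

View outputs of $\Gamma$ as elements of $\{0,1\}^{n'}\subseteq\F_{q'}^{n'}$, and define $G_{(y,y')}(x)=\Gamma'(\Gamma(x,y),y')$. Applying the two expansion bounds in turn gives the factor $0.99^2D$, where $D=qq'$. The alphabet $\Sigma=\F_{q'}^{s'}$ has size at most $(nb)^2\le D^2/2$.

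All values $\Gamma(x,y)$ are obtained from $s$ modular squarings and $s$ multipoint evaluations. Each of the $D$ evaluations of $\Gamma'$ needs only $\polylog n$ gates.
\end{proof}

\paragraph{Step 2: Policies as encodings.}
For $z\in\F_q^j$ with $j\le n$, let $\Enc(z)$ list, in binary, first $z$ and then the values at $2j$ fixed distinct points of the polynomial with coefficients $z$. Distinct encodings of the same length are at relative Hamming distance at least $\Delta=1/(3\log_2q)$. A string can be checked for being an encoding with $j\polylog n$ gates, by encoding its first part again.

Take the complete binary tree with leaves $1,\dots,n$. For a node $v$ with $j$ leaves below it, introduce a string $c_v$ of $3j\log_2q$ Boolean variables. Introduce also \emph{labels} $\xi_1,\dots,\xi_D\in\Sigma$, written in binary, and \emph{tags} $\tau_1,\dots,\tau_D\in\{0,1\}$. Define the following circuits.
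\begin{itemize}
\item For an internal node $v$ with children $v_0,v_1$, the circuit $K_v$ accepts $(c_v,c_{v_0},c_{v_1})$ exactly when it has the form $(\Enc(zz'),\Enc(z),\Enc(z'))$, where $zz'$ is the concatenation.
\item The circuit $K_*$ accepts $(c_{\rm root},\xi)$ exactly when it has the form $(\Enc(x),G(x))$.
\end{itemize}
Their total size is $n\polylog n$. Apply Theorem~\ref{thm:tester} to each, with disjoint sets of auxiliary variables.

Assign one human action to each bit of each $c_v$, one to each auxiliary variable, and one to each pair $(\xi_i,\tau_i)$. This takes at most $n\log^{c_0}n$ human actions, for an absolute constant $c_0$. Choose $n$ to be the largest power of two with $n\log^{c_0}n\le k$. Then $n\ge k/\polylog k$ and $\log(4k)\le2s$.

Since $m\ge k^2\ge D^2\ge2|\Sigma|$, we can fix surjections from $[m]$ onto $\{0,1\}$ and onto $\Sigma\times\{0,1\}$. Through them, every policy assigns values to all the variables, and every assignment arises from a policy.

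\paragraph{Step 3: The preference sequence.}
Nature draws a string $x^*\in\F_q^n$ and a table $\chi:[D]\times\Sigma\to\{0,1\}$, uniformly and independently. There are $J$ stages of $B$ rounds, where
\[
B=\min\{T,n\},\qquad J=\min\{n,\lfloor T/B\rfloor\},\qquad\text{so that}\quad JB\ge\tfrac12\min\{T,n^2\}.
\]
Stage $j$ uses $s+3$ families of constraints:
\begin{enumerate}
\item[(F1)] the equalities between the bits of $c_{\text{leaf }j}$ and those of $\Enc(x^*_j)$;
\item[(F2)] for each of the $s$ internal ancestors $v$ of leaf $j$, the tester constraints for $K_v$;
\item[(F3)] the tester constraints for $K_*$;
\item[(F4)] the constraints $\tau_i=\chi(i,\xi_i)$, for $i\in[D]$.
\end{enumerate}
Each constraint depends on at most $Q$ Boolean \emph{probes}, where $Q$ is the constant of Theorem~\ref{thm:tester} and a probe is a function of one entry $\pi(h)$. In (F1)--(F3) the probes are bits. In (F4) the single probe is the truth value of the constraint.

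In each round, independently, nature picks a uniform family of the current stage, a uniform constraint in it, and a uniform value for each of its probes. If these values satisfy the constraint, the preference is $[k]\times[m]$. Otherwise it is the set of pairs $(h,a)$ such that some probe at $h$, evaluated at $a$, differs from its drawn value. A policy that satisfies the constraint always hits this preference. A policy that violates it misses with probability at least $2^{-Q}$.

Let each $c_v$ encode the corresponding part of $x^*$. Set $\xi=G(x^*)$ and $\tau_i=\chi(i,\xi_i)$, and choose the auxiliary variables by completeness of the testers. This policy satisfies every constraint of every stage. Hence $\OPT=JB$.

\paragraph{Step 4: Decoding a successful policy.}
Given $x_j^*$ and $\chi$, call a policy \emph{$j$-good} if it misses a random preference of stage $j$ with probability less than $\varepsilon_0$.

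\begin{lemma}\label{lem:decode}
For a suitable $\varepsilon_0=1/\polylog n$, every $j$-good policy has an associated string $x\in\F_q^n$ such that $x_j=x_j^*$ and
\begin{equation}\label{eq:correct}
(\xi_i,\tau_i)=\big(G_i(x),\ \chi(i,G_i(x))\big)
\end{equation}
for at least $0.98D$ indices $i$.
\end{lemma}

\begin{proof}
The policy violates at most a fraction $\varepsilon_1=2^Q(s+3)\varepsilon_0$ of each family. Each of the two or three strings read by a circuit makes up at least a fraction $\omega=1/\polylog n$ of that circuit's input. By soundness, each circuit in (F2) and (F3) has an accepted input whose strings are each within relative distance $\varepsilon_1/(\kappa\omega)$ of the policy's strings. Choose $\varepsilon_0$ so that
\[
\varepsilon_1\le\frac{\varepsilon_1}{\kappa\omega}<\min\Big\{\frac\Delta2,\ \frac{0.01}{\log_2|\Sigma|}\Big\}.
\]
Every string $c_v$ on the path from leaf $j$ to the root now has two nearby encodings. One comes from $K_v$, or from (F1) at the leaf. The other comes from the parent's circuit, or from $K_*$ at the root. They are at relative distance less than $\Delta$ from each other, so they are equal. Following the path upward, the accepted input $(\Enc(x),G(x))$ of $K_*$ satisfies $x_j=x_j^*$.

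Finally, $\xi$ differs from $G(x)$ in at most $0.01D$ bits, and hence in at most $0.01D$ labels. At most $0.01D$ constraints of (F4) fail.
\end{proof}

\paragraph{Step 5: Counting views.}
Call stage $j$ \emph{solved} if $\pi_t$ is $j$-good in one of its rounds. In that case let $\pi^j$ be the first such policy, and let $x^j$ be the lexicographically first string associated with it by Lemma~\ref{lem:decode}.

Call stage $j$ a \emph{repeat} if $(x^{j'})_j=x_j^*$ for some solved stage $j'<j$. The symbol $x^*_j$ is independent of $\chi$, of the earlier symbols, and of all play before stage $j$. So stage $j$ is a repeat with probability at most $n/q\le0.01$. The strings $x^j$ of the solved stages that are not repeats are pairwise distinct.

Let $\mathcal E$ be the event that at least $J'=\lceil J/2\rceil$ stages are solved and are not repeats. We claim that $\Pr[\mathcal E]\le0.01$.

Any view of the $JB$ rounds, together with any subset of these rounds, determines a partial table $(P,\hat\chi)$ as follows. The set $P$ consists of the locations $(i,\xi_i)$ that occur in the response maps of the chosen rounds. The value of $\hat\chi$ at a location is the tag $\tau_i$ at its earliest occurrence among those rounds. This gives a list of at most $(2k)^{JB}2^{JB}$ partial tables, and the list does not depend on $\chi$.

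On $\mathcal E$, choose the rounds of the policies $\pi^j$ for $J'$ such stages. Among their $DJ'$ label--tag pairs, at most $0.02DJ'$ violate \eqref{eq:correct}. By Lemma~\ref{lem:expand},
\[
|P|\ge0.98DJ'-0.02DJ'=0.96DJ'\ge0.48DJ .
\]
Moreover, $\hat\chi$ differs from $\chi$ at no more than $0.02DJ'\le|P|/4$ locations. For a fixed partial table of this size, Hoeffding's inequality bounds the probability of such agreement by $e^{-|P|/8}\le e^{-0.06DJ}$. Since $B\log(4k)\le2ns\le0.02D$, a union bound gives $\Pr[\mathcal E]\le e^{-0.04DJ}\le0.01$.

The expected number of solved stages is therefore at most $J/2+0.01J+0.01J=0.52J$. Given $x^*$, $\chi$ and the past, the preference in round $t$ of stage $j$ is a fresh draw. So whenever $\pi_t$ is not $j$-good, that round has conditional expected reward at most $1-\varepsilon_0$. The expected number of such rounds is at least $0.48JB$. The expected regret is thus at least
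\[
0.48\,\varepsilon_0JB=\Omega\big(\min\{T,k^2\}/\polylog k\big).\qquad\qed
\]

\section{Missing Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:round}}

Fix a nonempty $C\subseteq[k]\times[m]$ that meets exactly $j$ rows. Put $u=\min\{1,y(C)\}$ and $\mu=1-\delta+\delta j/m$, and note that $\mu\le j$. The smoothed rows give $C$ total mass at least $(1-\delta)u+\delta j/m\ge u\mu$. By the AM--GM inequality, and then by concavity of $x\mapsto1-(1-x/j)^j$ on $[0,j]$,
\[
\Pr[\exists h:(h,\pi(h))\in C]\ \ge\ 1-\Big(1-\frac{u\mu}j\Big)^j\ \ge\ u\Big(1-\Big(1-\frac\mu j\Big)^j\Big)\ \ge\ u\big(1-e^{-\mu-\mu^2/(2j)}\big).
\]
If $k\le m$, then $\mu=1$ and $\mu+\mu^2/(2j)\ge1+1/(2k)$. Otherwise $\mu\ge3/4$, and AM--GM gives
\[
\mu+\frac{\mu^2}{2j}\ \ge\ 1-\frac1{2m}+\frac j{2m^2}+\frac9{32j}\ \ge\ 1-\frac1{2m}+\frac3{4m}\ =\ 1+\frac1{4m}.
\]
In both cases the probability is at least $\rho u$. Apply this to $C=C_{t,z}$ and integrate over $z$. \qed

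\subsection{Proof of Proposition~\ref{prop:central}}

The matrices $y_t$ depend only on the preferences. Put $b_t=\sum_hb_{t,h}=\langle g_t,y_t\rangle$. Then
\begin{equation}\label{eq:self}
b_t=\int_0^1y_t(C_{t,z})\,\one\{y_t(C_{t,z})<1\}\,dz\le\tilde V_t(y_t).
\end{equation}
Let $\pi^*$ attain $\OPT$. For $g\in[0,1]$ we have $\eta g/(1+\eta)\le\log(1+\eta g)\le\eta g$. Therefore
\[
0\ \ge\ \sum_h\log y_{T+1}(h,\pi^*(h))\ \ge\ -L+\frac\eta{1+\eta}\sum_t\langle g_t,\one_{\pi^*}\rangle-\eta\sum_tb_t .
\]
The matrix $g_t$ is a supergradient of $\tilde V_t$ at $y_t$. With the last display and \eqref{eq:self}, this gives
\[
\OPT\le W+\sum_t\langle g_t,\one_{\pi^*}-y_t\rangle\le W+\eta\sum_tb_t+(1+\eta)\frac L\eta\le(1+\eta)\Big(W+\frac L\eta\Big).
\]
The first claim follows.

Row $h$ of $y_{t+1}$ is a mixture of row $h$ of $y_t$, with weight $1/(1+\eta b_{t,h})$, and of the distribution $y_t(h,\cdot)g_t(h,\cdot)/b_{t,h}$. Smoothing commutes with mixtures. By induction, the entries of $\pi_t$ are independent and distributed as the smoothed rows of $y_t$. Lemma~\ref{lem:round} gives the second claim.

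The expected number of entries redrawn after round $t$ is at most $\eta b_t$. Summing and using \eqref{eq:self} gives the third claim. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

\paragraph{The algorithm.} For every policy $\pi$ keep a weight $w_t(\pi)$ and a cap $c_t(\pi)\ge w_t(\pi)$, both initially $1$. Sums without an index range over all policies. Put
\[
u_t=w_t^2/c_t,\qquad q_t=u_t\Big/\sum u_t,\qquad \bar v_t=\sum q_tV_t .
\]
After round $t$, set $w_{t+1}=w_t\,(1+\eta(V_t-\bar v_t))$ and $c'=\max\{c_t,w_{t+1}\}$. If $\sum w_{t+1}^2/c'\ge\frac14\sum c'$, set $c_{t+1}=c'$. Otherwise \emph{reset}, by setting $c_{t+1}=w_{t+1}$. These quantities depend only on the preferences. Let $Z$ be the number of resets.

At the start, draw independent exponential variables $X_\pi$ of mean $1$. Let $\pi_t$ minimize $X_\pi/q_t(\pi)$. Then $\pi_t$ has distribution $q_t$, and the minimum value is exponential of mean $1$.

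\paragraph{Proof of (i).} Let $\Phi_t=\sum(c_t+w_t^2/c_t)$, so that $\Phi_1=2e^L$. We follow the three parts of an update.
\begin{itemize}
\item Since $\sum u_t(V_t-\bar v_t)=0$, we have $\sum w_{t+1}^2/c_t\le(1+\eta^2)\sum u_t$.
\item Raising a cap to the weight cannot increase $c+w^2/c$, which is smallest at $c=w$.
\item Just before a reset, $U=\sum w_{t+1}^2/c'$ and $C=\sum c'$ satisfy $U<C/4$. By Cauchy--Schwarz, the potential after the reset is $2\sum w_{t+1}\le2\sqrt{UC}\le\frac45(U+C)$.
\end{itemize}
Hence $\Phi_{T+1}\le2\exp(L+\eta^2T-Z/5)$. On the other hand, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. So an optimal policy $\pi^*$ satisfies
\[
\Phi_{T+1}\ge2w_{T+1}(\pi^*)\ge2\exp\Big(\eta\Big(\OPT-\sum_t\bar v_t\Big)-\eta^2T\Big).
\]
As $\E V_t(\pi_t)=\bar v_t$, comparing the two bounds proves (i).

\paragraph{Proof of (ii).} In a step without a reset, $(1-\eta)^2\le u_{t+1}/u_t\le(1+\eta)^2$. This is immediate for a policy whose cap is unchanged. For any other policy,
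\[
u_t\le c_t<w_{t+1}=u_{t+1}\le w_{t+1}^2/c_t\le(1+\eta)^2u_t .
\]
Conditioning on $X_\pi$ and integrating gives
\[
\Pr[\pi_t=\pi_{t+1}=\pi]=\Big(\sum_{\pi'}\max\Big\{\frac{u_t(\pi')}{u_t(\pi)},\frac{u_{t+1}(\pi')}{u_{t+1}(\pi)}\Big\}\Big)^{-1}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2q_t(\pi).
\]
Summing over $\pi$, such a step changes the policy with probability at most $4\eta$. There are at most $Z$ other steps.

\paragraph{Proof of (iii).} Cut time after each reset and after each multiple of $\lceil\eta^{-2}\rceil$. This gives at most $1+Z+\eta^2T$ blocks. Let $t$ lie in a block whose last round is $t'$. Then $u_t\le c_t\le c_{t'}$ and $\Phi_{t'}\le e\Phi_t$. The reset rule ensures that $\sum u_t\ge\Phi_t/5$. So $q_t\le5e\,c_{t'}/\Phi_{t'}$ throughout the block, and the right side sums to at most $5e<14$. Consequently
\[
\sum_\pi\max_{t\le T}q_t(\pi)\le14(1+Z+\eta^2T).
\]
A selected policy either satisfies $X_\pi\le\ell\max_tq_t(\pi)$, or is selected in a round whose minimum value exceeds $\ell$. The expected number of policies of the first kind is at most $14\ell(1+Z+\eta^2T)$. The expected number of rounds of the second kind is $Te^{-\ell}\le1$. \qed

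\subsection{Proof of Proposition~\ref{prop:bandit}}

Condition on the human's coins, which fixes every $\pi_t$ and $\hat h_t$. In round $t$, write $w=w_{\hat h_t}$ and $f(a)=r_t(\hat h_t,a)$. We have $0\le\beta\hat x(a)\le1$, $w(a)/p(a)\le1/(1-\gamma)\le2$, and
\[
N_t=\sum_aw(a)e^{\beta\hat x(a)}+\beta\gamma x_t .
\]
Since $e^u\le1+2u$ on $[0,1]$, we get $N_t\le1+5\beta x_t$. By induction every weight stays at least $\beta/5$, because $(\beta/5+\beta^2x_t)/(1+5\beta x_t)=\beta/5$.

Let $\E_t$ denote expectation over $a_t$ given the past. Since $e^u\le1+u+u^2$ on $[0,1]$,
\[
\E_t\log N_t\le\E_t[N_t-1]\le\beta\sum_a\Big(w(a)+\frac\beta{1-\gamma}\Big)f(a)+\beta\gamma\,\E_tx_t=\beta\Big(\frac1{1-\gamma}+\gamma\Big)\E_tx_t\le\beta(1+3\gamma)\E_tx_t .
\]
Let $\Psi_t=-\sum_h\log w_h(\pi_t(h))$, with the weights taken at the start of round $t$. For this analysis put $\pi_{T+1}=\pi_T$. Each of the $k$ terms lies in $[0,\log(5/\beta)]$.

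We have $\E_t\hat x(\pi_t(\hat h_t))=V_t(\pi_t)$. So the assistant's update increases $\Psi$, in conditional expectation, by at most $-\beta V_t(\pi_t)+\beta(1+3\gamma)\E_tx_t$. Each changed entry of the policy adds at most $\log(5/\beta)$. Summing over rounds,
\[
(1+3\gamma)\,\E\sum_tx_t\ \ge\ \sum_tV_t(\pi_t)-\frac{\log(5/\beta)}\beta\,(k+S).
\]
Divide by $1+3\gamma$ and average over the human's coins. \qed

\subsection{Proof of Proposition~\ref{prop:code}}

The human privately draws a uniform word $\sigma\in[k]^\ell$, independently of the centralized algorithm, and plays it in the first $\ell$ rounds.

\paragraph{The assistant.} After recording $\sigma$, the assistant \emph{listens}, starting with an empty buffer and an arbitrary stored policy. While listening, it plays its stored policy and appends each human action to the buffer. When the buffer ends with $\sigma$, it treats the next human action as a \emph{header}. If the header is $2$, it reads one message from the following actions and updates its stored policy. After that message, or at once after any other header, it empties the buffer and listens again. When it is not listening, it plays arbitrarily.

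\paragraph{The human.} The human keeps undelivered messages in a queue. It knows the assistant's state, since this depends only on the human's actions.
\begin{itemize}
\item If the assistant is listening and the queue is empty, the human plays $\hat h_t$. Call this round \emph{ordinary}.
\item If the assistant is listening and the queue is nonempty, the human spells $\sigma$ from its beginning until the assistant expects a header. This takes at most $\ell$ rounds.
\item If a header is expected and the queue is nonempty, the human plays $2$ and then the oldest message, which leaves the queue once it has been sent.
\item If a header is expected and the queue is empty, the human plays $1$. Call this round \emph{void}.
\end{itemize}

\paragraph{Analysis.} In an ordinary round all messages have been delivered, so the reward is $V_t(\pi_t)$. The number of rounds that are neither ordinary nor void is at most $\ell+\sum_\mu(\ell+1+|\mu|)$, and each loses at most $1$.

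Suppose that round $t$ is void. No message leaves the queue while the assistant listens, so the queue has been empty since the buffer was last emptied. The previous $\ell$ rounds were therefore ordinary, and $(\hat h_{t-\ell},\dots,\hat h_{t-1})=\sigma$. Given the coins of the centralized algorithm, both this word and $V_t(\pi_t)$ are fixed, while $\sigma$ is still uniform. So void rounds lose at most $k^{-\ell}\,\E\sum_tV_t(\pi_t)$ in expectation. \qed

\section{Results from Previous Work}\label{app:previous}

The following results are used only for Theorem~\ref{thm:exact}(c).

\begin{theorem}[Guruswami, Umans and Vadhan {\cite[Theorem 3.3]{guv}}]\label{thm:guv}
Given parameters $(q,n,b,s)$, fix an irreducible polynomial $E$ of degree $n$ over $\F_q$. Identify $\F_q^n$ with the polynomials of degree less than $n$. For $y\in\F_q$ define
\[
\Gamma(f,y)=\big((f^{b^i}\bmod E)(y)\big)_{0\le i<s}\in\F_q^s .
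\]
Then every $X\subseteq\F_q^n$ with $|X|\le b^s$ satisfies
\[
\big|\{(y,\Gamma(f,y)):y\in\F_q,\ f\in X\}\big|\ \ge\ \big(q-(n-1)(b-1)s\big)|X| .
\]
\end{theorem}

\begin{theorem}[Assignment testers of quasi-linear size, Dinur \cite{dinur}]\label{thm:tester}
There are absolute constants $Q\ge1$ and $\kappa\in(0,1]$ with the following property. For every Boolean circuit $K$ of size $M$ there is a list of at most $M\polylog M$ constraints. Each involves at most $Q$ variables, taken from the inputs of $K$ and from at most $M\polylog M$ auxiliary Boolean variables. Moreover:
\begin{itemize}
\item (Completeness) Every input accepted by $K$ extends to an assignment satisfying all the constraints.
\item (Soundness) If an input is at relative Hamming distance $\varepsilon$ from the set of accepted inputs, then each of its extensions violates at least a fraction $\kappa\varepsilon$ of the constraints.
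\end{itemize}
\end{theorem}

The original statement has constraints on two variables over an alphabet of constant size. Writing its symbols in binary gives the form above.

We also use fast polynomial arithmetic \cite[Chapters 8--10]{mca}. Over $\F_q$, multiplying polynomials of degree at most $j$, reducing the product modulo a fixed polynomial, and evaluating at $O(j)$ fixed points all have Boolean circuits of size $j\polylog(jq)$.

\end{document}
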